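\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\rd}{\rho^{\mathrm d}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\one}{\mathbf 1}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\LARGE\bf Optimal order of the gain in continuification control of symmetric attractive swarms under limited sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much proportional gain the macroscopic continuification controller needs when agents have a finite sensing radius $\Delta$. We consider a smooth, positive, static target and smooth initial errors of large height $\gamma$. We first show that, for every kernel that is smooth from the sensing radius outwards, a gain of order $\gamma/\log\gamma$ suffices in dimensions two and three, and a gain of order $\gamma$ suffices on the ring. We then prove matching lower bounds when $\Delta<\pi/2$, the kernel and target are reflection symmetric, and the kernel points radially inward on the sensing sphere. Below these orders, a smooth positive density can collapse in finite time, with no continuation as an integrable density. Under the same assumptions, no gain ensures convergence from any ball of $L^p$ errors with $p<\infty$.
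\end{abstract}

\section{Introduction}
Continuification control steers a large population through its density. The agent dynamics are replaced by a partial differential equation, a feedback is designed for that equation, and the feedback is sampled to give each agent its input \cite{nikitin,ring}. The law of \cite{ring} combines a proportional term, with gain $K$, and terms that cancel the interactions. If agents sense only up to a distance $\Delta$, the gain has to overcome the interactions left uncancelled. This situation was studied on the ring in \cite{ringlim}, and in dimensions $d\le3$ by Maffettone, di Bernardo and Porfiri \cite{src}. Theorem 2 of \cite{src} asserts convergence from any ball of $L^2$ errors, with a gain that grows linearly in the radius. The review \cite{review} reports a guarantee of the same semiglobal type. These results do not say how much gain is necessary.

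The sensing cutoff produces a kernel that jumps across a sphere. For kernels of bounded variation, Colombo, Crippa and Spinolo \cite{ccs} show that solutions of nonlocal conservation laws with data of height $\gamma$ live for a time of order at least $1/\gamma$. This corresponds to a gain of order $\gamma$. Blow-up on that time scale is known in one dimension, for a kernel that jumps at the origin \cite{kp,ccs}. Blow-up and instantaneous concentration for the aggregation equation \cite{bcl,blr,dong} also come from a singularity at the origin, and there the equation is locally well posed in $L^p$ for large finite $p$. In our problem the uncancelled kernel vanishes near the origin, so a small cluster does not act on itself.

In this paper, we consider initial errors with $L^\infty$ norm at most $\gamma\ge8$ and $L^1$ norm at most $\mu\in(0,2]$. For probability densities, $\mu=2$ is no restriction. We set
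\begin{equation}\label{eq:Gamma}
\Gamma=\begin{cases}\gamma,& d=1,\\ \gamma/\log(\gamma/\mu),& d=2,3.\end{cases}
\end{equation}
For smooth data, static targets and large $\Gamma$, we prove that ($i$) a gain of order $\Gamma$ is sufficient, whatever the sign of the interactions, and ($ii$) it is necessary for the symmetric attractive systems of Assumption~\ref{ass}. For those systems, the linear gain can thus be improved by exactly one logarithm when $d=2,3$ and not at all when $d=1$. Moreover, $L^\infty$ cannot be replaced by any $L^p$ with $p<\infty$, so Theorem 2 of \cite{src} needs an additional hypothesis.

Section~\ref{sec:prel} collects the tools and Section~\ref{sec:model} states the problem. The upper bound is proved in Section~\ref{sec:up} and the lower bound in Section~\ref{sec:low}.

\section{Mathematical preliminaries}\label{sec:prel}
Let $\Omega=[-\pi,\pi]^d$ be the periodic cube, with $d\in\{1,2,3\}$, and fix $0<\Delta<\pi$. We write $|x|$ for the distance from the origin, $\hat x=x/|x|$, and $\mathbf e_i$ for the coordinate vectors. Curves and flows are lifted to $\mathbb R^d$ when we subtract them. The image of a measure $\nu$ under a map $X$ is $X_\#\nu$, and $\sgn0=-1$. Positive constants $c,C$ may change from line to line. They depend on $\Delta$, the kernel and the target, but never on $K$, $\gamma$, $\mu$ or the initial density.

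\begin{definition}[Spherical mean]
With $\sigma$ the uniform probability measure on the unit sphere,
\[
S\psi(x)=\int\psi(x+\Delta\omega)\dd\sigma(\omega).
\]
\end{definition}

\begin{lemma}[Maximal inequality \cite{stein}]\label{lem:max}
For a periodic $\xi\ge0$ on $\mathbb R$, let $M\xi(\tau)$ be the supremum of its averages over intervals containing $\tau$. Then $\|M\xi\|_2\le C\|\xi\|_2$, with norms taken over one period.
\end{lemma}

\begin{lemma}[Thin shells]\label{lem:shell}
Let $d=2,3$, $\Delta<\pi/2$, $\varrho\in\{\Delta,2\Delta\}$ and $\delta>0$. Then $S\one_{|x|\le\delta}\le C\delta^{d-1}$ and
\[
S\one_{||x|-\varrho|\le\delta}(y)\le C(\delta/|y|)^{(d-1)/2}.
\]
\end{lemma}
\begin{proof}
The first bound is the area of a cap. For the second, only boundedly many lifts $y'$ of $y$ matter, and $|y'|\ge|y|$. Expanding $|y'+\Delta\omega|^2$ confines $\tau=\hat y'\cdot\omega$ to an interval of length $C\delta/|y|$. The law of $\tau$ has density proportional to $(1-\tau^2)^{(d-3)/2}$.
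\end{proof}

The next lemma is a version of the theory in \cite{pr}.

\begin{lemma}[One-sided Lipschitz transport]\label{lem:osl}
Let $T\le1$. Let $v$ be bounded, measurable in $t\in[0,T]$, continuous and periodic in $x$, with
\begin{equation}\label{eq:osl}
(x-x')\cdot(v(x,t)-v(x',t))\le C|x-x'|^2 .
\end{equation}
Then the forward flow $X_{s,t}$, from time $s$ to time $t$, is unique and $C$-Lipschitz, and $(X_{s,t})_\#\mathrm dx\ge c\dd x$. If $z\in L^\infty(0,T;L^1)$ solves $z_t+\nabla\cdot(zv)+Kz=j\in L^1$ with datum $z_0$, then for a.e.\ $t$
\begin{multline}\label{eq:duhamel}
z(t)=\ee^{-Kt}(X_{0,t})_\#z_0\\+\int_0^t\ee^{-K(t-s)}(X_{s,t})_\#j(s)\dd s .
\end{multline}
\end{lemma}
\begin{proof}
Trajectories exist by Carath\'eodory's theorem, and \eqref{eq:osl} gives uniqueness and the Lipschitz bound. The flow is homotopic to the identity of the torus, hence onto. Thus $|B|\le C|X_{s,t}^{-1}B|$ for Borel sets $B$.

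Mollify $v$ in $x$. The fields $v^n$ satisfy \eqref{eq:osl} and converge to $v$ in $L^1(0,T;L^\infty)$, so their flows $X^n$ converge uniformly to $X$. For smooth $\psi$, test the equation with $\ee^{-K(t-s)}\psi(X^n_{s,t}x)$. These functions are uniformly Lipschitz in $x$, so the term containing $v-v^n$ vanishes in the limit. This gives \eqref{eq:duhamel}.
\end{proof}

\section{Model and Problem Statement}\label{sec:model}
As in \cite{src}, the density obeys $\rho_t+\nabla\cdot[\rho(f*\rho)]=q$, where $f$ is a bounded periodic interaction kernel. We assume that $f$ agrees on $\{|z|\ge\Delta\}$ with a smooth periodic field $F$. The target $\rd$ is smooth, positive, independent of time, and of mass one. With $e=\rd-\rho$, $V^{\mathrm d}=f*\rd$ and $f_\Delta=f\one_{|z|\le\Delta}$, the limited-sensing law of \cite{src} is
\[
q=Ke-\nabla\cdot(eV^{\mathrm d})-\nabla\cdot[\rho(f_\Delta*e)].
\]
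In \cite{src} the target solves the uncontrolled equation, as the uniform density does. For other targets we add the known feedforward term $\nabla\cdot(\rd V^{\mathrm d})$ to $q$. In both cases, with $u=\rho-\rd$ and $h=F\one_{|z|>\Delta}$, the closed loop is
\begin{equation}\label{eq:loop}
\rho_t+\nabla\cdot(\rho v)=K(\rd-\rho),\qquad v=h*u .
\end{equation}
Equivalently, $u=-e$ solves the error equation of \cite{src},
\begin{equation}\label{eq:u}
u_t+\nabla\cdot(uv)+Ku=-\nabla\cdot(\rd v).
\end{equation}

The derivative of $h$ is a bounded function plus a measure with bounded density on the sphere $|z|=\Delta$. Hence $|v|\le C\|u\|_1$ and
\begin{multline}\label{eq:Lambda}
|Dv|+|\nabla\cdot v|+|\nabla\cdot(\rd v)|\\
\le\Lambda:=C_0(S|u|+\|u\|_1).
\end{multline}
Whenever \eqref{eq:duhamel} applies to \eqref{eq:u}, and in particular for smooth solutions, Gr\"onwall's inequality gives
\begin{equation}\label{eq:L1}
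\|u(t)\|_1\le\ee^{(C-K)t}\|u_0\|_1 .
\end{equation}

Since $\|v\|_{C^{k+1}}\le C_k\|u\|_{C^k}$, the usual iteration along characteristics gives a unique local smooth solution for smooth data. Differentiating \eqref{eq:u} and interpolating shows that $\|u\|_{C^k}$ grows at relative rate at most $C_k(1+\|u\|_\infty)$. The solution therefore stays smooth while $u$ is bounded. Positivity and unit mass are preserved.

\subsection{Problem statement}
For $\gamma\ge8$ and $0<\mu\le2$, let $\mathcal A(\gamma,\mu)$ be the set of smooth positive densities $\rho_0$ of mass one with
\[
\|\rho_0-\rd\|_\infty\le\gamma,\qquad\|\rho_0-\rd\|_1\le\mu .
\]
\begin{definition}[Solution and critical gain]
A solution on $[0,T]$ is a nonnegative $\rho\in L^\infty(0,T;L^1(\Omega))$ that satisfies \eqref{eq:loop}, with its initial condition, in distributions. The critical gain $K^*(\gamma,\mu)$ is the infimum of the $K>0$ for which every $\rho_0\in\mathcal A(\gamma,\mu)$ has a global solution with $\|u(t)\|_2\to0$.
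\end{definition}
We seek the order of magnitude of $K^*$.

\section{Sufficient gain}\label{sec:up}
By \eqref{eq:Lambda}, compression is governed by the spherical means of $|u|$. We will let the maximum of $|u|$ grow by a small power of $\gamma/\mu$ and show that these means stay of order $\gamma$. Spherical means are known to improve integrability \cite{stein}. We need a form of this effect on a deformed sphere, with a loss that is linear in the mean square deformation.

\begin{lemma}\label{lem:def}
Let $d=2,3$, let $\Phi:\Omega\to\Omega$ be $C^1$, and let $\psi$ be continuous with $0\le\psi\le\lambda$. At every point of $\Omega$,
\begin{multline*}
\big[S\big(((S\psi)\circ\Phi)^2\big)\big]^{1/2}\\
\le C\lambda\Big(\big[S(|D\Phi-I|^2)\big]^{1/2}+(\|\psi\|_1/\lambda)^{1/4}\Big).
\end{multline*}
\end{lemma}
\begin{proof}
We may take $\lambda=1$ and $\delta:=\|\psi\|_1^{1/4}\in(0,1)$. The uniform measure on a sphere is an average of the uniform measures on its great circles. It is thus enough to prove the corresponding $L^2$ bound on a circle $\zeta_0(\tau)$ of radius $\Delta$, parametrized by arc length. Set $\zeta=\Phi\circ\zeta_0$ and $\xi=|\zeta'-\zeta_0'|\le|D\Phi-I|\circ\zeta_0$.

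Call $(\tau,\omega)$ good if
\[
|\zeta_0'(\tau)\cdot\omega|>\delta+M\xi(\tau).
\]
The other directions contribute at most $C(\delta+M\xi(\tau))$ to $S\psi(\zeta(\tau))$. At good pairs, the map $\Psi(\tau,\omega)=\zeta(\tau)+\Delta\omega$ has Jacobian $\Delta^{d-1}|\zeta'\cdot\omega|\ge\Delta^{d-1}\delta$.

Suppose that $(\tau,\omega)$ is good and $\Psi(\tau',\omega')=\Psi(\tau,\omega)$, with $0<l=|\tau'-\tau|<\pi-\Delta$. As $M\xi(\tau)<1$, the vector $w=\zeta(\tau')-\zeta(\tau)$ has length at most $2l$. The equality therefore holds in $\mathbb R^d$, and $|\Delta\omega-w|=\Delta$. It follows that
\[
l\delta-\frac{l^2}{2\Delta}\le|\omega\cdot w|=\frac{|w|^2}{2\Delta}\le\frac{2l^2}{\Delta},
\]
so $l\ge2\Delta\delta/5$. Each point thus has at most $C/\delta$ good preimages.

Let $G(\tau)\le1$ be the contribution of the good directions. The area formula gives
\[
\int G^2\dd\tau\le\int G\dd\tau\le C\delta^{-2}\|\psi\|_1=C\delta^2 .
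\]
By Lemma~\ref{lem:max}, $\|(S\psi)\circ\zeta\|_2\le C(\delta+\|\xi\|_2)$, as required.
\end{proof}

\begin{theorem}[Convergence with gain of order $\Gamma$]\label{th:up}
There is $C$ such that, if $K\ge C(1+\Gamma)$, every $\rho_0\in\mathcal A(\gamma,\mu)$ has a global smooth solution, and
\begin{equation}\label{eq:decay}
\|u(t)\|_\infty\le\tfrac32\gamma(\gamma/\mu)^{1/8}\ee^{-Kt/2}.
\end{equation}
\end{theorem}
\begin{proof}
Along characteristics,
\begin{equation}\label{eq:char}
\tfrac{\mathrm d}{\mathrm dt}|u|\le(\Lambda-K)|u|+\Lambda .
\end{equation}
For $d=1$ we use $\Lambda\le CU$, where $U=\|u\|_\infty$. Then $\dot U\le(C+CU-K)U$, and the claim follows by comparison.

Let $d=2,3$. Set $\kappa=(\mu/\gamma)^{1/8}<1$ and $\lambda(t)=3\gamma\ee^{-Kt/2}$. By \eqref{eq:L1}, $\|u\|_1\le\kappa^8\lambda$. The flow is smooth in both time directions, and for $s\le t$ we define
\[
Z_{s,t}(y)=\exp\Big(\int_s^t\Lambda(X_{t,\tau}y,\tau)\dd\tau\Big)-1 .
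\]
Then $|DX_{t,s}-I|\le Z_{s,t}$. Suppose that on $\Omega\times[0,t_1]$
\begin{equation}\label{eq:boot}
S|u|\le2\lambda,\qquad S(Z_{0,t}^2)\le\kappa^2 .
\end{equation}
Both inequalities are strict at $t=0$. We show that they are strict on all of $[0,t_1]$.

We have $\Lambda\le3C_0\lambda$. For $K\ge36C_0$, integrating \eqref{eq:char} gives
\begin{equation}\label{eq:point}
|u|\le(1+Z_{0,t})\Big(\frac\lambda3+\frac{6C_0\lambda}K\Big)\le\frac\lambda2(1+Z_{0,t}).
\end{equation}
Hence $S|u|\le\lambda$, which improves the first inequality. With $\psi=\min(|u|,\lambda)$, \eqref{eq:point} also gives $|u|\le\psi+\lambda Z_{0,t}^2$. Therefore
\begin{equation}\label{eq:quad}
\Lambda\le C_0(S\psi+2\kappa^2\lambda),\qquad(\|\psi\|_1/\lambda)^{1/4}\le\kappa^2 .
\end{equation}

Fix $x$ and $t\le t_1$, and put $N(s)=[S(Z_{s,t}^2)(x)]^{1/2}$. From the definition of $Z$,
\[
Z_{s,t}\le\int_s^t\big[\Lambda(X_{t,\tau}\,\cdot\,,\tau)+3C_0\lambda(\tau)Z_{\tau,t}\big]\dd\tau .
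\]
Minkowski's inequality, \eqref{eq:quad}, and Lemma~\ref{lem:def} with $\Phi=X_{t,\tau}$ yield
\[
N(s)\le C\int_s^t\lambda(\tau)\,(N(\tau)+\kappa^2)\dd\tau .
\]
Since $\int_0^\infty\lambda=6\gamma/K$, we obtain $N(0)\le\kappa^2(\ee^{C_1\gamma/K}-1)$, where we may take $C_1\ge18C_0$. If $K\ge8C_1\Gamma$, then $\ee^{C_1\gamma/K}\le1/\kappa$ and $N(0)\le\kappa-\kappa^2$.

By continuity, \eqref{eq:boot} holds as long as the smooth solution exists. Finally, $1+Z_{0,t}\le\ee^{18C_0\gamma/K}\le1/\kappa$. Thus \eqref{eq:point} gives \eqref{eq:decay}, and the solution is global.
\end{proof}

\begin{remark}
The proof uses neither the signs nor the masses of $\rd$ and $\rho_0$. Take $\rd=0$, multiply $u$ by $\ee^{Kt}$, and use $(1-\ee^{-Kt})/K$ as time. We find that smooth solutions of $u_t+\nabla\cdot[u(h*u)]=0$ on $\Omega$ live for a time at least $c/(1+\Gamma)$. For these kernels and $d=2,3$, this gains a logarithm over the order $1/\gamma$ given by the general estimate of \cite{ccs}.
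\end{remark}

\section{Necessary gain}\label{sec:low}
The following assumption holds throughout this section.

\begin{assumption}\label{ass}
We have ($i$) $\Delta<\pi/2$; ($ii$) $f(z)=-a(z)z$ on $|z|=\Delta$, with $a>0$; and ($iii$) $f(Qz)=Qf(z)$ and $\rd(Qx)=\rd(x)$ for every coordinate reflection $Q$.
\end{assumption}

An example is the uniform target with any radial kernel that is smooth away from zero, compactly supported in $|z|<\pi$, and attractive at distance $\Delta$. The kernel may be repulsive at other distances.

For $d=2,3$ the collapse has two stages. A thin ripple near $\pm\Delta\mathbf e_1$ first compresses a core at the origin at a rate of order $\gamma$, until the core is almost a point. The core then gathers mass onto its sensing sphere near $\Delta\mathbf e_2$, away from the ripple, and this mass crushes it. We begin with the second stage.

\subsection{A criterion for collapse}
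We consider solutions on $[0,T]$, with $T\le1$ and $0\le KT\le1$. Statements about $\rho(t)$ and $v(\cdot,t)$ are meant for a.e.\ $t$. We say that $y$ \emph{separates} $\pm x$ if exactly one of $|y-x|$ and $|y+x|$ exceeds $\Delta$. The uniqueness argument below is the usual one for semiconvex potentials, see \cite{cjlv}.

\begin{lemma}\label{lem:struct}
The velocity of a solution satisfies \eqref{eq:osl}. The density $\rho(t)$ is the image, under $(s,x)\mapsto X_{s,t}x$, of the probability measure on $[0,t]\times\Omega$
\[
\Pi_t=\ee^{-Kt}\delta_0\otimes\rho_0+K\ee^{-K(t-s)}\mathrm ds\otimes\rd .
\]
Solutions are unique. If $\rho_0$ is even, then $v$ is odd and, for $|x|\le\Delta/2$,
\begin{equation}\label{eq:crush}
x\cdot v(x)\le C|x|^2-c\int_{y\text{ separates }\pm x}|x\cdot y|\rho(y)\dd y .
\end{equation}
\end{lemma}
\begin{proof}
Let $|z'|\le\Delta<|z|$ and $|z-z'|\le\Delta$. Let $z_*$ be a point where the segment between them meets the sphere. Then
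\[
h(z)-h(z')=-\tfrac12a(z_*)(z+z')+O(|z-z'|),
\]
and so
\begin{multline}\label{eq:mono}
(z-z')\cdot(h(z)-h(z'))\\\le C|z-z'|^2-c(|z|^2-|z'|^2).
\end{multline}
For pairs on the same side of the cutoff we use the smoothness of $F$, and for distant pairs its boundedness. Hence $h$ satisfies \eqref{eq:osl}. So does $v=h*\rho-h*\rd$, because $\rho$ is a probability density and $h*\rd$ is smooth. Also $v$ is continuous in $x$, as $h\in L^\infty$ and $u\in L^1$. Lemma~\ref{lem:osl} gives the representation.

For two solutions with the same datum and flows $X,X'$, set $J=\ee^{Kt}\int|X-X'|^2\dd\Pi_t$. Then
\[
\dot J=2\ee^{Kt}\int(X-X')\cdot(v(X)-v'(X'))\dd\Pi_t .
\]
Write $h*\rho$ and $h*\rho'$ as integrals against $\Pi_t$, and symmetrize in the two labels using that $h$ is odd. The one-sided bound for $h$ gives $\dot J\le CJ$, so $J=0$.

Uniqueness preserves evenness. Finally, $4x\cdot v(x)=2x\cdot(v(x)-v(-x))$, and \eqref{eq:mono} applied to the pair $\pm x-y$ gives \eqref{eq:crush}.
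\end{proof}

Fix a smooth radial probability density $b$ supported in the unit ball, and write $b_\eta=\eta^{-d}b(\cdot/\eta)$.

\begin{lemma}[Capture]\label{lem:cap}
The following holds for every sufficiently small fixed $\eta>0$. Let $\rho$ be an even solution on $[0,T]$, let $t_0\le T/2$, and let $|y_*|=\Delta$. Let $\nu_t,\beta_t$ be probability measures carried by the flow on $[t_0,T]$. Suppose that, for some $m,m'>0$ and $0<R\le\theta\le\eta$:
\begin{itemize}
\item[($i$)] $\nu_t$ is even and supported in $|x|\le R$;
\item[($ii$)] $\rho(t)\ge m'\beta_t$, and $\beta_t\{|n\cdot y|\le\theta\}\le1/12$ for every unit vector $n$;
\item[($iii$)] on the support of $\beta_t$, $|y-y_*|\le\eta^2$ and
\[
|v-\ee^{-Kt}m\,h*(\nu_t-b_\eta)|\le\eta m .
\]
\end{itemize}
Then
\begin{equation}\label{eq:cap}
T\le\frac Cm\int\big||y|-\Delta\big|\dd\beta_{t_0}+\frac{CR}{m'\theta}.
\end{equation}
\end{lemma}
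\begin{proof}
For $y$ in the support of $\beta_t$ and $|x|\le\eta$, we have $\hat y\cdot F(y-x)=-\Delta a(y_*)+O(\eta)$. The set $|y-x|>\Delta$ carries a fraction $1/2+O(\eta)$ of $b_\eta$. With $k=\Delta a(y_*)m/2$, it follows that
\[
\hat y\cdot v(y)=-k\ee^{-Kt}\Big(\int\sgn(|y-x|-\Delta)\dd\nu_t+O(\eta)\Big).
\]
We take $\eta$ so small that the last error is at most $1/4$ in absolute value.

Under $\nu_t\otimes\beta_t$, let $P_1$ be the probability that $y$ separates $\pm x$. Let $P_2\le1/12$ be the probability that $|x\cdot y|<\theta|x|$. By ($ii$), $|y|\ne\Delta$ almost surely. Consider
\[
\tfrac12\sgn(|y|-\Delta)\sum_\pm\sgn(|y\pm x|-\Delta).
\]
This is $0$ when $y$ separates $\pm x$, and $\pm1$ otherwise. By convexity, it is $-1$ only if $|y|<\Delta<|y\pm x|$ for both signs, which forces $2|x\cdot y|<|x|^2\le\theta|x|$. Its mean is thus at least $1-P_1-2P_2$. As $\nu_t$ is even,
\[
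\frac{\mathrm d}{\mathrm dt}\int\big||y|-\Delta\big|\dd\beta_t\le-k\ee^{-Kt}\big(\tfrac34-P_1-2P_2\big).
\]
On the other hand, \eqref{eq:crush} and ($ii$) give
\[
\frac{\mathrm d}{\mathrm dt}\int|x|\dd\nu_t\le CR-cm'\theta(P_1-P_2)_+ .
\]
Divide these inequalities by $k$ and $cm'\theta$ respectively, and add them. Since $(P_1-P_2)_+\ge\ee^{-Kt}(P_1-P_2)$, the right-hand side is at most $-1/(2\ee)+CR/(m'\theta)$. Integration over $[t_0,T]$ proves \eqref{eq:cap}.
\end{proof}

\subsection{The initial density for $d=2,3$}
We fix $\eta<\Delta/10$ as in Lemma~\ref{lem:cap}. For constants $c_0,c_1,A$ chosen below, set
\begin{gather*}
\ell=(\mu/\gamma)^{100},\quad T=\frac{A\log(1/\ell)}\gamma=\frac{100A}\Gamma,\\
\epsilon=\frac{c_0\ell}\gamma,\quad R_0=c_1\ell T,\quad m=\frac{\gamma R_0^d}{2\|b\|_\infty}.
\end{gather*}
The notation $o(\cdot)$ refers to $\Gamma\to\infty$ with these constants fixed, uniformly in $\mu$ and in $K\le1/T$. In this limit $\ell\to0$, $T\to0$, $\gamma T\to\infty$, and
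\begin{equation}\label{eq:scales}
\begin{gathered}
1/T\le\gamma\le\ell^{-1/50},\qquad T^2\ell^d=o(m),\\
c\ell^{d+1/25}\le m\le C\gamma\ell^d .
\end{gathered}
\end{equation}
For $d=2$ we even have $T\ell^2=o(m)$.

Take $\phi_*\in C_c^\infty(-2,2)$ with values in $[0,1]$ and equal to one on $[-1,1]$. Take $\phi_0,\dots,\phi_3\in C_c^\infty(-1,1)$ with $\int\phi_j(s)s^i\dd s=\delta_{ij}$ for $0\le i\le3$. Define
\[
\phi(s)=\frac\gamma2\phi_*(s/\epsilon)-\sum_{j=0}^3\alpha_j\phi_j(s/\ell),
\]
where $\alpha_j=\ell^{-j-1}\int\frac\gamma2\phi_*(s/\epsilon)s^j\dd s=O(c_0)$. We fix $c_0$ so that the sum is at most $\frac14\min\rd$ in absolute value. The function $\phi$ is supported in $[-\ell,\ell]$, $\|\phi\|_1\le C\ell$, and its moments of order $0$ to $3$ vanish. By Taylor's formula,
\begin{equation}\label{eq:mom}
\Big|\int\phi(s)G(s)\dd s\Big|\le C\ell^5\sup_{|s|\le\ell}|G^{(4)}(s)| .
\end{equation}

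Let $\chi$ be a smooth function on the unit sphere with values in $[0,1]$, invariant under coordinate reflections. We take it equal to one within $1/200$ of $\pm\mathbf e_1$ and supported within $1/100$ of these points. The ripple and the initial density are
\begin{equation}\label{eq:datum}
\begin{gathered}
r(x)=\chi(\hat x)\phi(|x|-\Delta),\\
\rho_0=\rd+r+m(b_{R_0}-b_\eta).
\end{gathered}
\end{equation}
The moment conditions give $\int r=0$. For large $\Gamma$ we have $\rho_0-mb_{R_0}\ge\frac12\min\rd$, $\|u_0\|_\infty\le\gamma$ and $\|u_0\|_1\le C\ell\le\mu$. Thus $\rho_0$ is even and belongs to $\mathcal A(\gamma,\mu)$.

The field $v_0=h*r$ concentrates at the origin and in the set $E$ of points within $\Delta/10$ of $\pm2\Delta\mathbf e_1$. To quantify this, put
\begin{align*}
\mathcal P(x)&=\ell(1+|x|/\ell)^{-4},\\
\mathcal E(x)&=\ell^{(d+1)/2}\big(1+\big||x|-2\Delta\big|/\ell\big)^{-3}\one_E(x).
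\end{align*}

\begin{lemma}\label{lem:ripple}
If $|x'-x|\le2\ell$, then $|v_0(x')|\le C(\mathcal P+\mathcal E)(x)$. If $d=3$ and $0<|x|\le\Delta/2$, then
\begin{equation}\label{eq:plane}
|v_0(x)\cdot\mathbf e_2|\le C\ell|x_2|/|x| .
\end{equation}
\end{lemma}
\begin{proof}
The bound $|v_0|\le C\ell$ covers $|x|\le4\ell$. Elsewhere, write $v_0=F*r-\int\phi(s)G(x,s)\dd s$, where
\begin{gather*}
G=(\Delta+s)^{d-1}\int_{\hat x\cdot\omega\ge\alpha}\chi(\omega)F(x-(\Delta+s)\omega)\dd\omega,\\
1-\alpha=\frac{(2\Delta+s-|x|)(|x|-s)}{2|x|(\Delta+s)} .
\end{gather*}
By \eqref{eq:mom}, $F*r=O(\ell^5)$. For $|x|>2\Delta+\ell$ we have $G=0$. For $||x|-2\Delta|\le4\ell$ the cap of integration has measure $O(\ell^{(d-1)/2})$, so $|v_0|\le C\ell^{(d+1)/2}$.

In the remaining range, $\alpha\ge-1/2$, the number $1-\alpha$ is comparable to $2\Delta-|x|$, and $|\partial_s^j\alpha|\le C/|x|$ for $1\le j\le4$. Integrate first over the slices $\hat x\cdot\omega=\tau$, which have weight $(1-\tau^2)^{(d-3)/2}$. This shows that $j$ derivatives in $\alpha$, together with up to four derivatives in the explicit variable $s$, give $O((1-\alpha)^{(d-1)/2-j})$. The chain rule and \eqref{eq:mom} yield
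\[
|v_0(x)|\le C\ell^5|x|^{-4}(2\Delta-|x|)^{(d-1)/2-4}.
\]

To localize the second peak, suppose that $|x|\ge2\Delta-c$ and $|x-z|\le\Delta$ for some $z\in\operatorname{supp}r$. Then
\[
|x-2z|^2=2|x-z|^2+2|z|^2-|x|^2\le C(c+\ell).
\]
For small $c$, this puts $x$ within $\Delta/20$ of $\pm2\Delta\mathbf e_1$. All the weights above change by bounded factors over distances $2\ell$, so the first claim follows.

For $d=3$, $\hat x\cdot\omega$ is uniformly distributed under $\sigma$, whence $S|r|(x)\le C\|\phi\|_1/|x|$. Thus $|Dv_0(x)|\le C\ell/|x|$. By symmetry, $v_0\cdot\mathbf e_2=0$ on $x_2=0$. Integrating from that plane proves \eqref{eq:plane} when $|x_2|\le|x|/2$. Otherwise it follows from $|v_0|\le C\ell$.
\end{proof}

\subsection{Motion of the background}
Suppose that \eqref{eq:datum} has a solution on $[0,T]$, and let $\nu_t=(X_{0,t})_\#b_{R_0}$ be the normalized core. We must show that, near $\Delta\mathbf e_2$, the motion of all other mass changes $v$ by $o(m)$.

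Remove the core from $\Pi_t$ by setting $\Pi'_t=\Pi_t-\ee^{-Kt}m\,\delta_0\otimes b_{R_0}$. This measure is nonnegative, and its $x$-marginal is $\rd+\ee^{-Kt}(r-mb_\eta)$. Therefore
\begin{gather}
v=\ee^{-Kt}\big[v_0+m\,h*(\nu_t-b_\eta)\big]+\mathcal R,\label{eq:split}\\
\mathcal R(y,t)=\int\big[h(y-X_{s,t}x)-h(y-x)\big]\dd\Pi'_t .\label{eq:R}
\end{gather}
Let $W$ be the least constant such that, on $\Omega\times[0,T]$,
\[
|v(y,t)-\ee^{-Kt}v_0(y)|\le W(1+\gamma\one_{|y|\le\sqrt\ell}).
\]
It is finite because $v$ is bounded.

\begin{lemma}\label{lem:W}
We have $W\le C(m+T\ell^d)$, and hence $TW=o(m)$. Trajectories starting in $\Delta/2\le|x|\le3\Delta/2$ move by $o(\ell^{7/4})$.
\end{lemma}
\begin{proof}
By \eqref{eq:L1}, every trajectory moves by at most $C\ell T\le\ell$. Define
\begin{align*}
\Theta&=\mathcal P+\mathcal E+W(1+\gamma\one_{|x|\le2\sqrt\ell}),\\
\Xi&=1+\gamma\one_{||x|-\Delta|\le2\ell}.
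\end{align*}
If $|x'-x|\le\ell$, the marginal density of $\Pi'_t$ at $x'$ is at most $C\Xi(x)$. By Lemma~\ref{lem:ripple}, a trajectory from $x'$ moves by at most $CT\Theta(x)$.

Consider the sphere of radius $\Delta$ about $y$. For a trajectory that does not meet it, the integrand in \eqref{eq:R} is at most $C$ times the displacement. For one that does, the integrand is bounded, and the starting point lies within $\min(\ell,CT\Theta(x))$ of its nearest point $x$ on the sphere. Hence
\begin{equation}\label{eq:cross}
|\mathcal R(y,t)|\le CT\big(\|\Theta\Xi\|_1+S(\Theta\Xi)(y)\big).
\end{equation}

Direct integration gives $\|\mathcal P\|_1\le C\ell^{d+1}$ and $\|\mathcal E\|_1\le C\ell^{(d+3)/2}\le C\ell^d$. Lemma~\ref{lem:shell}, summed over dyadic $\delta\ge\ell$, gives $S\mathcal P+S\mathcal E\le C\ell^d$. Here we use that $S\mathcal E(y)=0$ for $|y|<\Delta/2$. The same lemma and $\gamma\ell^{1/4}\le1$ give
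\[
\gamma S\one_{|x|\le2\sqrt\ell}\le C,\qquad S\Xi(y)\le C(1+\gamma\one_{|y|\le\sqrt\ell}).
\]
Where $\Xi\ne1$, we have $\Theta\le C\ell^5+W$. Thus \eqref{eq:cross} becomes
\begin{equation}\label{eq:Rcrude}
|\mathcal R(y,t)|\le CT(\ell^d+W)(1+\gamma\one_{|y|\le\sqrt\ell}).
\end{equation}
By \eqref{eq:split}, $W\le Cm+CT(\ell^d+W)$, and we absorb the last term since $T\to0$. Finally, $\Theta\le C\gamma\ell^2=o(\ell^{7/4})$ on the stated annulus.
\end{proof}

\begin{lemma}\label{lem:R}
Uniformly in $t$, we have $\mathcal R=o(m)$ on
\[
Y=\big\{|y-\Delta\mathbf e_2|\le2\Delta\ell,\ \big||y|-\Delta\big|\le\ell^{7/4}\big\}.
\]
\end{lemma}
\begin{proof}
For $d=2$ this follows from \eqref{eq:Rcrude}. Let $d=3$ and $y\in Y$. Choose a smooth cutoff $\vartheta$ equal to one within $\Delta/5$ of $\pm2\Delta\mathbf e_1$ and supported within $\Delta/4$ of these points. Split the function $x\mapsto h(y-x)$ into $\psi(x)=\vartheta(x)h(y-x)$ and the rest. As $|\Delta\mathbf e_2\pm2\Delta\mathbf e_1|=\sqrt5\Delta$, the function $\psi$ is smooth, uniformly in $y$.

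Since $\psi$ vanishes on the supports of $u_0$ and $\nu_t$, its contribution to \eqref{eq:R} is
\[
\int\psi\,u(t)\dd x=\int_0^t\ee^{-K(t-s)}\int D\psi\,\rho v\dd x\dd s .
\]
We decompose
\[
\rho v=\ee^{-Ks}\rd v_0+\ee^{-Ks}uv_0+\rho(v-\ee^{-Ks}v_0).
\]
By Fubini, the first term gives the integral of $r$ against a function bounded in $C^4$, which is $O(\ell^5)$ by \eqref{eq:mom}. For the second, apply \eqref{eq:duhamel} to \eqref{eq:u}. The transported datum does not reach $\operatorname{supp}\vartheta$, and the source has $L^1$ norm $O(\ell)$. So $u$ has $L^1$ norm $O(T\ell)$ on that set, where $|v_0|\le C\ell^2$. The third term gives $O(W)$. In total, $\psi$ contributes at most $CT(\ell^5+T\ell^3+W)=o(m)$.

For the rest of the kernel, trajectories starting in $E$ contribute nothing. As in \eqref{eq:cross}, the other trajectories that miss the sphere about $y$ contribute at most
\[
CT\int_{\Omega\setminus E}\Theta\Xi\dd x\le CT(\ell^4+W)=o(m).
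\]
It remains to bound the mass of trajectories that meet this sphere. We sort them by their starting point $x$, with $C_2$ a large constant.

($i$) Let $|x|\ge\ell^{7/8}$. The sphere misses $E$, and Lemma~\ref{lem:shell} gives $S(\mathcal P\one_{|x|\ge\ell^{7/8}/2})\le C\ell^{13/4}$. The argument for \eqref{eq:cross} bounds the mass by $CT(\ell^{13/4}+W)=o(m)$.

($ii$) Let $|x|\le C_2\ell T$. The mass is at most $C(\ell T)^3=O(m/\gamma)$.

($iii$) In the intermediate range, the trajectory $X$ stays in $\ell T\le|X|\le2\ell^{7/8}$. When it meets the sphere, $2X\cdot y=|X|^2+|y|^2-\Delta^2$, so its second coordinate satisfies $|X_2|\le C\ell^{7/4}$. By \eqref{eq:plane},
\[
|\dot X_2|\le C|X_2|/T+C\gamma W,\qquad\gamma W=o(\ell^{7/4}).
\]
Gr\"onwall's inequality, applied backward along the trajectory, gives $|x_2|\le C\ell^{7/4}$. Such starting points fill a volume $O(\ell^{7/2})=o(m)$, on which the marginal density is bounded.
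\end{proof}

\subsection{The lower bound}

\begin{theorem}[Collapse below order $\Gamma$]\label{th:low}
Let $d\in\{1,2,3\}$ and let Assumption~\ref{ass} hold. There are $c,\Gamma_0>0$ with the following property. If $\Gamma\ge\Gamma_0$, there is $\rho_0\in\mathcal A(\gamma,\mu)$ such that, for every $K\in[0,c\Gamma]$, the closed loop \eqref{eq:loop} has no solution on $[0,1/(c\Gamma)]$.
\end{theorem}
\begin{proof}
Let first $d=2,3$. Suppose that \eqref{eq:datum} has a solution on $[0,T]$, with $K\le1/T$.

\emph{Compression.} We have $\rho_0\ge\gamma/2$ where $\chi=1$ and $||x|-\Delta|\le\epsilon$. By Lemma~\ref{lem:W}, trajectories near this set move by $o(\epsilon)$. Hence it contains the preimage under $X_{0,t}$ of
\[
\mathcal T=\{(\Delta+s)\omega:\ |s|\le\epsilon/2,\ |\omega-\mathbf e_1|\le1/400\}.
\]
Lemmas~\ref{lem:osl} and~\ref{lem:struct} give $\rho(t)\ge c\gamma$ on $\mathcal T$.

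Let $0<|x|\le R_0$. The directions of $\mathcal T$ with $|\hat x\cdot\omega|\ge c$ have measure at least $c$. For each of them, $(\Delta+s)\omega$ separates $\pm x$ when $|s|$ is at most a small fixed multiple of $|x|$. By \eqref{eq:crush}, for large $\Gamma$,
\[
\hat x\cdot v(x)\le C|x|-c\gamma\min(|x|,\epsilon)\le-c_2\min(\gamma|x|,\ell),
\]
where $c_2$ does not depend on $c_1$ or $A$. We choose $c_1=c_2/4$ and $A=40/c_2$. The core then lies in $|x|\le\ell/\gamma$ by time $T/4$. On $[T/2,T]$ it lies in the ball of radius $\ee^{-c_2\gamma T/4}=\ell^{10}$.

\emph{Capture.} Let $t_0=T/2$, and let $\beta_{t_0}$ be the uniform probability measure on
\[
\{(\Delta+s)\omega:\ |s|\le\ell^4,\ |\omega-\mathbf e_2|\le\ell\}.
\]
Since $(X_{0,t_0})_\#\rho_0\ge c\dd x$, its image $\beta_t$ under the flow satisfies $\rho(t)\ge m'\beta_t$ with $m'=c\ell^{d+3}$. By Lemma~\ref{lem:W}, $\beta_t$ is supported in $Y$.

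A slab $|n\cdot y|\le2\theta$ has $\beta_{t_0}$-measure at most $C\theta/\ell$, and the points of the support move by $o(\ell)$. So condition ($ii$) of Lemma~\ref{lem:cap} holds with $\theta=c\ell$. Condition ($i$) holds with $R=\ell^{10}$. Condition ($iii$), with $y_*=\Delta\mathbf e_2$, follows from \eqref{eq:split}, Lemma~\ref{lem:R}, and $|v_0|\le C\ell^5$ on $Y$. Now \eqref{eq:cap} and \eqref{eq:scales} give
\[
\ell^{1/50}\le T\le C(\ell^4/m+\ell^{6-d})\le C\ell^{24/25},
\]
which is false for large $\Gamma$. As $T=100A/\Gamma$, this proves the theorem for $d=2,3$.

\emph{The ring.} For $d=1$ no compression stage is needed. Set $T=A/\gamma$, $\epsilon=\mu/\gamma^2$, $m=\gamma\epsilon/(2\|b\|_\infty)$, and
\[
\rho_0(x)=\rd(x)+m\sum_{j=-1}^1(b_\epsilon-b_\eta)(x-j\Delta).
\]
This density is even and lies in $\mathcal A(\gamma,\mu)$ for large $\gamma$. Suppose that it has a solution on $[0,T]$, with $K\le1/T$. Let $\nu_t$ and $\beta_t$ be the images of the bumps $b_\epsilon$ centered at $0$ and $\Delta$.

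By \eqref{eq:L1}, all trajectories move by $O(mT)$. Apart from the three bumps, $\Pi_t$ has a bounded marginal density, so the motion of that part changes $v$ by $O(mT)=o(m)$. On the support of $\beta_t$, the bump and the dip with $j=1$ contribute nothing to $v$, as they lie within the sensing radius. Those with $j=-1$ contribute $O(m\eta^2)+o(m)$, since $h$ is smooth near $2\Delta$ and $b$ is even.

For small $\eta$, Lemma~\ref{lem:cap} therefore applies with $t_0=0$, $y_*=\Delta$, $m'=m/\ee$ and $\theta=\eta$. We can take $R=C\epsilon$, because the flow is $C$-Lipschitz and fixes the origin. We get $A/\gamma\le C\epsilon/m\le C/\gamma$, with $C$ independent of $A$. Choosing $A>C$ gives a contradiction.
\end{proof}

\begin{corollary}[Optimal order of the gain]
Under Assumption~\ref{ass}, $c\Gamma\le K^*(\gamma,\mu)\le C\Gamma$ for all sufficiently large $\Gamma$. In particular, as $\gamma\to\infty$, $K^*(\gamma,2)$ is of order $\gamma$ for $d=1$ and of order $\gamma/\log\gamma$ for $d=2,3$.
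\end{corollary}
\begin{proof}
Combine Theorems~\ref{th:up} and~\ref{th:low}.
\end{proof}

\begin{corollary}[No gain works on an $L^p$ ball]\label{cor:Lp}
Let Assumption~\ref{ass} hold. For every $K\ge0$, $1\le p<\infty$ and $\delta>0$, there is a smooth positive density $\rho_0$ of mass one, with $\|\rho_0-\rd\|_p<\delta$, for which \eqref{eq:loop} has no solution on $[0,\delta]$.
\end{corollary}
\begin{proof}
Take $\mu=\gamma^{-p}$ in Theorem~\ref{th:low} and let $\gamma\to\infty$. Then $\Gamma\to\infty$, while $\|u_0\|_p^p\le\gamma^{p-1}\mu=1/\gamma$.
\end{proof}

\begin{remark}
For $p=2$ and the uniform target, Corollary~\ref{cor:Lp} contradicts Theorem 2 of \cite{src} as stated. The gain in that proof involves the $L^2$ norms of the derivatives $\partial_{x_i}h_i$. Under Assumption~\ref{ass} these derivatives contain a measure on the sensing sphere, so they are not in $L^2$. The argument of \cite{src} is unaffected when they are, for instance when $f$ vanishes on that sphere.
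\end{remark}

\section{Conclusions}
We determined, up to constant factors, the gain that limited-sensing continuification control needs for large $\Gamma$ under Assumption~\ref{ass}. A large gain $K$ handles initial errors of height of order $K$ on the ring and of order $K\log(K/\mu)$ in dimensions two and three, and no more. The sufficient condition needs neither symmetry nor attraction.

The lower bound does not cover kernels that are repulsive at the sensing radius, such as the one simulated in \cite{src}, or kernels with a tangential component there. All results concern the macroscopic closed loop, and we make no claim about its discretization to finitely many agents.

\end{document}
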